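# Weak Shared Patterns Suffice: A Sharp Dimension Threshold for Implicit Semantic Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-supervised learning (SSL) groups samples by category, although its loss only links views of a single image. Wen et al. explain this with an error bound for Lipschitz encoders. Their bound needs a within-category similarity $\tau$ above $0.76$ and an embedding dimension $d$ between $K/2$ and $K$, where $K$ is the number of categories. This work shows that every $\tau>0$ suffices and determines the required dimension, $d^*=\min\{(K-1)/\tau,\ K/(2\tau^2)\}$. If all within-category pairs have similarity at least $\tau$ and $d>d^*+1$, every local minimizer has zero linear probing error. If $d<d^*$ and $K$ is even, a global minimizer can merge samples of different categories. For the original nearest-mean classifier with imperfect patterns, we obtain bounds in all dimensions $d>K/2$, improve the dependence on misalignment from a square root to linear, and identify $\tau=1/3$ as the exact threshold when $d/K\to\infty$. The guarantees for minimizers assume that the Lipschitz constraints between categories are not binding. We show that the earlier bound is false without an additional hypothesis, and that its proof relies on a stronger one.

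## 1 Introduction

Many SSL objectives combine an *alignment* term, which pulls together views of one image, with a *diversity* term, which spreads out the representations. Neither term asks different images of a category to be close. Wen et al. [1] attribute the clustering seen in practice to *shared patterns*: images of a category have similar views, and a Lipschitz encoder cannot send these far apart. Their main theorem turns this idea into a bound on the downstream error.

However, that theorem covers a narrow regime. The patterns must force a cosine similarity above $0.76$, and the dimension cannot exceed the number of categories. Dense SSL typically has weak patterns and many more dimensions than categories. This leads to the question studied here: **how weak can the shared patterns be, and how many dimensions compensate for them?**

The main difficulty is that a category with weak patterns is widely spread. Its samples may be nearer to another category's mean than to their own, so comparing radii with distances between means cannot give the answer. We instead show that the optimality conditions force a *triangular* arrangement of the categories, which a linear classifier can decode exactly.

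The contributions are as follows:

- **A sharp threshold.** For every pattern strength, we determine the dimension that guarantees zero linear probing error, up to a window of length one (Thm. 1 and Thm. 3(a)). The guarantee covers local minimizers and has a margin independent of the sample size.
- **Stronger bounds for the original classifier.** We remove the restriction $d\le K$ and replace the square root of the misalignment probability by the probability itself (Thm. 2). We also find the exact pattern strength this classifier needs in high dimension (Thm. 3(b)).
- **A repaired hypothesis.** The theorem of [1] has a counterexample, and its key lemma holds only when the loss is zero (Prop. 1). Our hypothesis includes that case, in which we improve the bound of [1] to zero error (Cor. 1).

## 2 Prior Art

### 2.1 Downstream Guarantees for Self-supervised Learning

The closest work is [1], which builds on Huang et al. [2]. The latter bound the nearest-mean error when the augmented classes are tightly concentrated and their centers are separated. More recently, Jiao et al. [3] obtain a guarantee for distribution matching, again under tight concentration. Dai et al. [4] prove that the error decays with the dimension, assuming sub-Gaussian representations whose means are already far apart.

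Another line describes the optimum through the spectrum of the augmentation operator [5], [6]. When the views of different images are disjoint, this operator carries no label information, and the function class becomes essential [7]. HaoChen and Ma [8] and Parulekar et al. [9] therefore assume that the model cannot split a cluster without harming alignment, and [8] matches the dimension to the number of implementable clusters or eigenfunctions. In contrast, this work allows the encoder to spread a category almost to orthogonality at no alignment cost, and derives separation from optimality.

### 2.2 Frame Potentials and Tensegrities

The diversity term is the frame potential of Benedetto and Fickus [10]. They rule out spurious local minimizers by tilting linearly dependent vectors toward a lower eigenspace; see [11], [12] for weighted frames and fusion frames. Our Lem. 4 adapts their idea to clusters of points.

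Lipschitz constraints behave like the cables of a tensegrity, and we use the duality between stresses and motions from that theory [13]. Applying the Perron–Frobenius theorem to a stress matrix is familiar from work on the Colin de Verdière number [14]. To our knowledge, the triangular structure of SSL minimizers and the resulting threshold are new.

## 3 Implicit Semantic Concentration from Weak Shared Patterns

### 3.1 Intuitive Comprehension

Regard each eigenvalue of the feature correlation matrix as the load on a direction. The diversity term pushes samples toward lightly loaded directions, while the shared patterns tie each category together. Two effects follow at equilibrium:

- **Triangularity.** Each category has an axis with which all its samples correlate positively. It has no component along any direction more loaded than this axis.
- **Independence.** Axes with the same high load are linearly independent. Otherwise, tilting them toward a less loaded direction would reduce the loss.

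A classifier can thus test the categories in decreasing order of load. This can fail only for axes carrying the minimum load. In the normalization below, the minimum load is at most $K/d$. An axis carries load at least $\tau$, and a direction shared by two categories carries load at least $2\tau^2$. These two quantities give the two terms of $d^*$.

### 3.2 Problem Formulation

**Notations.** We use the model of [1] with the radius rescaled to one. There are $K\ge2$ categories, $n\ge2$ images per category and $m$ views per image. This gives $N=Knm$ samples $x_i$, with labels $y_i$ and unit representations $z_i=f(x_i)\in\mathbb R^d$, where $d\ge2$. Let $\hat w_{ij}=1$ if $i,j$ are views of the same image, and $\hat w_{ij}=0$ otherwise. For any $\alpha>0$, the problem is

$$
\text{(OP1)}\qquad\min_Z\ \mathcal L_{SSL}=\underbrace{\frac1{2N^2}\sum_{i,j}\hat w_{ij}\|z_i-z_j\|^2}_{\mathcal L_{align}}+\alpha\underbrace{\frac12\Big\|\frac1N\sum_iz_iz_i^\top-\frac Id\Big\|_F^2}_{\mathcal L_{div}},
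$$

subject to $\|z_i\|=1$ and $\|z_i-z_j\|\le\phi_f\|x_i-x_j\|$ for all $i,j$.

Let $\mu_k$ be the mean representation of category $k$. As in [1], errors are measured on the $N$ samples, and $\mathcal E$ is the error of the nearest-mean rule $\arg\min_k\|z-\mu_k\|$. We write $\mathcal E_{lin}$ for the smallest error of a linear rule $\arg\max_k\langle w_k,z\rangle$. Our upper bounds count ties as errors.

For $J\subseteq[N]$, put $S_J=\frac KN\sum_{i\in J}z_iz_i^\top$. Write $S_k$ when $J$ is category $k$, and let $S=\sum_kS_k$ and $\kappa=K/d$. Then $\operatorname{tr}S_k=1$ and $\mu_k\mu_k^\top\preceq S_k$. The smallest eigenvalue $\lambda_0$ of $S$ is at most $\kappa$.

**Assumption 1 (Shared patterns [1]).** There are $\tau\in(0,1)$ and $q_T\in[0,1]$ such that the following holds for every image. Among pairs consisting of a view $j$ of this image and a view $l$ of another image in its category, at most a fraction $q_T$ satisfy $\phi_f^2\|x_j-x_l\|^2\ge2(1-\tau)$.

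Our $\tau$ is $d_T/r^2$ in [1]. For $\delta_T\in[0,1]$, let $p_T$ be the largest fraction, over all images, of pairs of views with $\langle z_j,z_l\rangle\le\delta_T$. For $K/2\le d\le K$ and $\delta_T\ge\tau$, the main theorem of [1] asserts that minimizers satisfy

$$
\mathcal E\le32\,\frac{1-\delta_T+\sqrt{5p_T(1+\delta_T)}}{(C_1-C_2\sqrt{p_T}-C_3\sqrt{q_T})^2}\qquad\text{if }C_1>C_2\sqrt{p_T}+C_3\sqrt{q_T}.\tag{1}
$$

Here $C_2>0$ and

$$
C_1=\frac{2\delta_T+(n-1)(3\tau-1)}{2n}-\sqrt{\kappa-\tau^2+\frac{30}n},\qquad C_3=\frac{n-1}n\sqrt6+\sqrt{\frac{n-1}n}\,\tau.
$$

This statement needs a further hypothesis, because Assumption 1 says nothing about different categories.

**Proposition 1.**

(a) *For $K=d=2$, every $\tau\in(0,1)$ and every even $n$, there is a dataset with $q_T=0$ and a perfectly aligned global minimizer on which every classifier has error $1/2$. Hence (1) fails in general.*

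(b) *The conclusion of [1, Lem. 2], from which (1) is derived, implies $\mathcal L_{SSL}=0$.*

The gap arises because the Lagrangian in [1] omits the constraints $\|z_i\|=1$. We use the following hypothesis, which is weaker than zero loss.

**Assumption 2 (Non-binding cross-category constraints).** $Z$ is feasible for (OP1) and is a local minimizer of the problem obtained by deleting the constraints between different categories. We call such a $Z$ *stable*.

**Remark 1.** Every feasible $Z$ with zero loss is stable. So is every local minimizer at which the cross-category constraints are slack. If the data are *separated*, meaning that $\phi_f\|x_i-x_j\|\ge2$ whenever $y_i\ne y_j$, then all local minimizers are stable. Stability itself does not separate the representations, as Thm. 3 shows.

### 3.3 Theoretical Analysis

All proofs are in Appendix A. We first consider rigid rotations. Write $[A,B]=AB-BA$. Call a family of disjoint index sets $J$ *free* if every $S_J$ commutes with $S$ and, for all skew-symmetric matrices $\Omega_J$,

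$$
\Big\|\sum_J[\Omega_J,S_J]\Big\|_F^2\ \ge\ \sum_J\big\langle[\Omega_J,S],[\Omega_J,S_J]\big\rangle.\tag{2}
$$

This says that rotating the sets independently cannot reduce $\mathcal L_{div}$ to second order. A subfamily of a free family is free.

**Lemma 1.** *If $Z$ is stable, the categories form a free family, and $\operatorname{tr}(S_k(S-S_k))\le\kappa$ for every $k$.*

Next we also deform the categories. Define the *pattern deficit*

$$
\zeta=\max_i\ \mathbb E_{j:\,y_j=y_i}\big(\tau-\langle z_i,z_j\rangle\big)_+.
$$

**Remark 2.** The deficit is controlled by the parameters of [1]:

- $\zeta=0$ if $q_T=p_T=0$ and $\delta_T\ge\tau$;
- $\zeta\le2/n$ if $q_T=0$, however poor the alignment;
- $\zeta\le2q_T+2/n+\sqrt{2(1-\delta_T)}$ if $p_T=0$.

**Lemma 2 (Triangular structure).** *Let $Z$ be stable and $\zeta<\tau^2/3$. Each $S_k$ has a simple top eigenvalue $c_k\ge\tau-\zeta$, with a unit eigenvector $e_k$ satisfying*

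$$
\langle z_i,e_k\rangle\ge\tau-\frac{3\zeta}{2\tau}>\frac\tau2\qquad\text{whenever }y_i=k.\tag{3}
$$

*Moreover, there is an orthogonal decomposition $\mathbb R^d=F_1\oplus\dots\oplus F_L$ into layers, on which $S$ acts as nondecreasing scalars, such that:*

(a) *Each $e_k$ lies in a layer $F_{\ell(k)}$, and category $k$ lies in $F_1\oplus\dots\oplus F_{\ell(k)}$.*

(b) *Each category $k$ splits into blocks $J$. The projections of the samples of $J$ onto $F_{\ell(k)}$ are positive multiples of a single unit eigenvector $e_J$ of $S_J$.*

(c) *For each $\ell$, the blocks of all categories with $\ell(k)=\ell$ form a free family.*

This structure yields the main result. Recall that $d^*=\min\{(K-1)/\tau,\ K/(2\tau^2)\}$.

**Theorem 1 (Zero error above the threshold).** *Let $Z$ be stable and $\tau\in(0,1)$.*

(a) *Suppose $\zeta=0$ and $\kappa<\theta:=\max\{\tau+(1-\tau)/d,\ 2\tau^2\}$. The latter holds whenever $d>d^*+1$. Then*

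$$\mathcal E_{lin}=0,$$

*and the convex hulls of any two categories are at distance at least $\frac\tau2(1-\kappa/\theta)$.*

(b) *Suppose $\zeta<\tau^2/3$. Then $\mathcal E_{lin}=0$ whenever*

$$
d>\frac K{\max\{\tau-\zeta,\ 2(\tau-\zeta)^2\}}+\frac{48}{\tau^4}.
$$

**Remark 3 (Role of the dimension).** Extra dimensions compensate for weak patterns, and no upper limit on $d$ is needed. For $K=27$ and $d=256$, part (a) applies to every $\tau\ge0.11$, whereas (1) applies to none. The views of an image need not be more similar to each other than to the rest of their category.

We now allow arbitrary $q_T$ and $p_T$ and return to the nearest-mean rule. Let $\bar z_i$ be the mean representation of the views of the image containing $i$, and put

$$
\rho=\tau-2q_T-\frac2n,\qquad\eta=\mathbb E_i\|z_i-\bar z_i\|^2\le1-\delta_T+2p_T,\qquad\nu=\min\{\eta,\,4q_T\}.
$$

**Theorem 2 (Imperfect patterns).** *Let Assumption 1 hold.*

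(a) *If $\rho>1/3$ and $\gamma:=\frac14\big(5\rho-1-\sqrt{8\beta-(1-\rho)^2}\big)>0$, then*

$$
\mathcal E\le\frac\nu{\gamma^2}\le\frac{\min\{1-\delta_T+2p_T,\ 4q_T\}}{\gamma^2}.
$$

*Here one may take any of the following values:*

- *$\beta=\|S\|_{op}$, for every feasible $Z$;*
- *$\beta=1+\kappa/2+2(1-\rho)$, for every stable $Z$;*
- *$\beta=\max\{1,\kappa\}$, for every stable $Z$ with $\zeta<\tau^2/3$.*

(b) *Every stable $Z$ satisfies*

$$
\mathcal E\le\frac{4(\sqrt\nu+\sqrt\kappa)^2}{(3\rho-1)^2}\quad\text{if }\rho>\tfrac13,\qquad\qquad\mathcal E_{lin}\le\frac{(\sqrt\nu+\sqrt\kappa)^2}{\rho^2}\quad\text{if }\rho>0.
$$

**Corollary 1.** *Under the hypotheses of (1), every feasible $Z$ with zero loss has $\mathcal E=0$. If the data are separated, this covers every global minimizer.*

**Remark 4 (Role of alignment).** With the second choice of $\beta$, the condition $\gamma>0$ reads $(13\rho-11)(\rho+1)>2\kappa$. It can therefore be met in every dimension $d>K/2$. The bound is linear in $p_T$. It also vanishes with $q_T$, a property of the data, regardless of the alignment that the encoder achieves.

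**Theorem 3 (Sharpness).** *There are separated datasets satisfying Assumption 1 with each of the following properties.*

(a) *Let $\tau\in(0,1)$, let $K$ be even, and let $d<d^*$. Then $q_T=0$, and on some zero-loss minimizer with $\zeta=0$, every classifier of the representations has error at least $\frac{\tau^2}2(1-d/d^*)$.*

(b) *Let $\tau<1/3$. For some $n$ depending only on $\tau$ and every $d\ge Kn$, we have $q_T=0$, and some global minimizer with $\eta=0$ has $\mathcal E\ge1/(2n)$.*

(c) *Let $\tau<1/2$, $\delta_T<1$ and $d\ge K$. Then $q_T$, $p_T$ and $1/n$ can be made arbitrarily small while, on some stable $Z$, every classifier of the representations has error at least $K/(24d)$.*

**Remark 5 (Role of shared patterns).** Part (a) matches Thm. 1(a). Part (b) shows that the constant $1/3$ in Thm. 2(b) is exact, so weaker patterns require a different classifier. Part (c) shows that the order $K/d$ in Thm. 2(b) cannot be improved for stable solutions when $\tau<1/2$. It also shows that the maximum over samples in $\zeta$ cannot be replaced by an average.

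## 4 Conclusion & Future Work

In the Lipschitz model of SSL, arbitrarily weak shared patterns make the categories linearly separable once the dimension passes an explicit, sharp threshold. The nearest-mean rule is more demanding and needs similarity $1/3$ even in very high dimension.

Three limitations remain. As in [1], the error is measured on the pretraining sample. When cross-category constraints bind, only the first case of Thm. 2(a) applies. Finally, Thm. 3(c) constructs local minimizers, and we do not know whether global minimizers admit a rate faster than $K/d$.

## Appendix A: Detailed Proofs

### A.1 Preliminaries

Besides Farkas' lemma, we use three classical facts.

- **Perron–Frobenius.** Let a symmetric matrix have nonnegative off-diagonal entries whose support is a connected graph. Its largest eigenvalue is simple and is the only eigenvalue with an entrywise positive eigenvector.
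- **Tucker [15].** For every subspace $V\subseteq\mathbb R^s$, there are entrywise nonnegative $\xi\in V$ and $h\in V^\perp$ with $\xi+h$ entrywise positive.
- **Tight frames [10].** For $M\ge D\ge1$, there are unit vectors $g_1,\dots,g_M\in\mathbb R^D$ with $\sum_jg_jg_j^\top=(M/D)I$.

Stability enters only through the following property.

> **(P)** If $Z'$ consists of unit vectors, is close enough to $Z$, and decreases no within-category inner product, then $\|S'\|_F\ge\|S\|_F$.

Indeed, such a $Z'$ satisfies the within-category constraints and does not increase $\mathcal L_{align}$, while $\mathcal L_{div}=\|S\|_F^2/(2K^2)-1/(2d)$.

Let $q_i$ be the fraction in Assumption 1 when the first view is fixed to be $i$. Its average over each image is at most $q_T$. Pairs not counted by $q_i$ have inner product above $\tau$, except possibly those within the image of $i$. Thus every feasible $Z$ satisfies

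$$
\zeta_i:=\mathbb E_{j:\,y_j=y_i}(\tau-\langle z_i,z_j\rangle)_+\le2q_i+\frac2n,\qquad\langle z_i,\mu_{y_i}\rangle\ge\tau-\zeta_i.\tag{4}
$$

The first two claims of Rem. 2 are now immediate. For the third, every image has a view $j$ with $q_j\le q_T$, and $\zeta_i\le\zeta_j+\|z_i-z_j\|$ for its other views.

Averaging (4) over an image gives $\langle\bar z_i,\mu_{y_i}\rangle\ge\rho$, and hence $\rho\le\|\mu_k\|^2\le1$. The quantity $\Delta_i=(\rho-\langle z_i,\mu_{y_i}\rangle)_+$ is therefore at most both $2q_i$ and $\|z_i-\bar z_i\|$. Consequently,

$$
\mathbb E_i\Delta_i^2\le\nu.\tag{5}
$$

Finally, $\eta$ is the average of $1-\langle z_j,z_l\rangle$ over pairs of views of one image, so $\eta\le1-\delta_T+2p_T$.

### A.2 Proof of Proposition 1

(a) Choose $\omega\in(0,\pi/2)$ with $\cos\omega>\tau$. Place the $2n$ images at the vertices of a regular simplex with squared edge length $2(1-\cos\omega)/\phi_f^2$, and let all views equal their image. Then $q_T=0$.

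A configuration is feasible exactly when views of an image coincide and all points lie in an arc of length $\omega$. With angles $\vartheta_j\in[-\omega/2,\omega/2]$,

$$
\mathcal L_{div}=\tfrac14\big|\mathbb E_je^{2\mathrm i\vartheta_j}\big|^2\ge\tfrac14\cos^2\omega.
$$

Equality holds when half of each category sits at each end of the arc. The two categories then have the same distribution, so every classifier has error $1/2$. For $\tau$ near one and large $n$, the hypotheses of (1) hold with $p_T=0$, and its right side tends to zero as $\delta_T\uparrow1$.

(b) Expanding the squares in [1, Lem. 2] gives, for every $i$,

$$
\sum_j\big(1-\langle z_i,z_j\rangle^2\big)-\frac1{2\alpha}\sum_j\hat w_{ij}\big(1-\langle z_i,z_j\rangle\big)\ge\Big(1-\frac1d\Big)N.
$$

Summing over $i$ and dividing by $N^2$ yields $2\mathcal L_{div}+\mathcal L_{align}/(2\alpha)\le0$. ∎

### A.3 Rotations and Free Families

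**Lemma 3.** *Let each $S_J$ commute with $S$, and let $E$ be an eigenspace of $S$. Let $D_J(t)$ be symmetric traceless matrices with range in $E$, such that $D_J(t)=O(t)$ and $\sum_JD_J(t)=O(t^2)$. For skew-symmetric $\Omega_J$, put*

$$
S(t)=S+\sum_J\Big(e^{t\Omega_J}\big(S_J+D_J(t)\big)e^{-t\Omega_J}-S_J\Big).
$$

*If $\|S(t)\|_F\ge\|S\|_F$ for all small $t>0$, then (2) holds for these $\Omega_J$.*

*Proof.* We have

$$
S(t)-S=\sum_J\Big(D_J+t[\Omega_J,S_J+D_J]+\frac{t^2}2[\Omega_J,[\Omega_J,S_J]]\Big)+O(t^3).
$$

The first term is orthogonal to $S$, since $D_J$ is traceless and $S$ is scalar on $E$. The second is orthogonal to $S$, since $S_J+D_J$ commutes with $S$. For the third, use $\langle S,[\Omega,X]\rangle=-\langle[\Omega,S],X\rangle$. Also $S(t)-S=t\sum_J[\Omega_J,S_J]+O(t^2)$. Hence $\|S(t)\|_F^2-\|S\|_F^2$ equals $t^2$ times the left side minus the right side of (2), up to $O(t^3)$. ∎

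**Proof of Lemma 1.** Put $R=S-S_k$. Rotating category $k$ and using (P), we see that $U=I$ locally minimizes $\operatorname{tr}(US_kU^\top R)$ over orthogonal $U$. The first-order condition is $[S_k,R]=0$, so $S_k$ commutes with $S$. Rotating all categories independently and applying Lem. 3 with $D_J=0$ proves freeness.

Let $s_a$ and $r_a$ be the eigenvalues of $S_k$ and $R$ in a common eigenbasis. Rotation by an angle $t$ in the plane $(a,b)$ changes the trace by $-(s_a-s_b)(r_a-r_b)\sin^2t$. Thus $(s_a-s_b)(r_a-r_b)\le0$. Summing over $a,b$ gives $d\operatorname{tr}(S_kR)\le\operatorname{tr}S_k\operatorname{tr}R=K-1$. ∎

**Lemma 4.** *Consider a free family and unit vectors $e_J$ with $Se_J=\lambda e_J$ and $S_Je_J=c_Je_J$, where $c_J>0$. Let $\Gamma$ be the Gram matrix of the vectors $\sqrt{c_J}\,e_J$. Then $\Gamma\preceq\lambda I$, and:*

(a) *If each $c_J$ is the simple top eigenvalue of $S_J$, then $\Gamma\succeq(\lambda-\lambda_0)I$.*

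(b) *If $c_J\ge\sigma^2\operatorname{tr}S_J$ for all $J$, where $0<\sigma\le1$, and $d>K/\lambda+3/\sigma^4$, then the $e_J$ are linearly independent.*

*Proof.* The upper bound holds because $\sum_Jc_Je_Je_J^\top\preceq S$ and all $e_J$ lie in the $\lambda$-eigenspace.

For the other claims, take $\Omega_J=v_Je_J^\top-e_Jv_J^\top$. If $X$ is symmetric and $Xe_J=\chi e_J$, then $[\Omega_J,X]=ge_J^\top+e_Jg^\top$ with $g=(\chi I-X)v_J\perp e_J$. Writing $g_J=(c_JI-S_J)v_J$, inequality (2) becomes

$$
\Big\|\sum_J\big(g_Je_J^\top+e_Jg_J^\top\big)\Big\|_F^2\ge2\sum_J\big\langle(\lambda I-S)v_J,\ g_J\big\rangle.\tag{6}
$$

(a) We may assume $\lambda>\lambda_0$. Let $v$ be a unit vector in the $\lambda_0$-eigenspace $E_0$. Each $S_J$ preserves $E_0$ and $e_J\perp E_0$, so $0\prec c_JI-S_J\preceq c_JI$ on $E_0$. Given real numbers $a_J$, put

$$v_J=a_J\sqrt{c_J}\,\big((c_JI-S_J)|_{E_0}\big)^{-1}v.$$

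Then $g_J=a_J\sqrt{c_J}\,v$. The left side of (6) equals $2\|\sum_Ja_J\sqrt{c_J}e_J\|^2$, and the right side is at least $2(\lambda-\lambda_0)\sum_Ja_J^2$.

(b) Suppose $\sum_Ja_Jc_Je_J=0$ with some $a_J\ne0$. Take $v_J=a_Jv$. The left side of (6) is then at most

$$
4\Big\|\sum_Ja_JS_Jv\,e_J^\top\Big\|_F^2\le4\lambda\sum_J\frac{a_J^2\|S_Jv\|^2}{c_J},
$$

where we used $\Gamma\preceq\lambda I$. Sum (6) over an orthonormal basis of vectors $v$. Since $\operatorname{tr}S_J^2\le c_J^2/\sigma^4$, the left sides total at most $4\lambda\sigma^{-4}\sum_Ja_J^2c_J$. Since $\operatorname{tr}(SS_J)\ge0$, the right sides total

$$
2\sum_Ja_J^2\operatorname{tr}\big((\lambda I-S)(c_JI-S_J)\big)\ge2\big(\lambda d-K-\lambda\sigma^{-2}\big)\sum_Ja_J^2c_J.
$$

Hence $d\le K/\lambda+3/\sigma^4$, a contradiction. ∎

### A.4 The Triangular Structure

**Lemma 5.** *Let $A=[a_1,\dots,a_s]$ satisfy $YA=AH$, where $Y,H$ are symmetric and $H$ has nonnegative off-diagonal entries. Suppose that $e$ spans a one-dimensional eigenspace of $AA^\top$ and that $A^\top e$ is entrywise positive.*

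*Then $Ye=\lambda e$ for some $\lambda$, and all $a_i$ are orthogonal to the eigenspaces of $Y$ with eigenvalue above $\lambda$. For each connected component $J$ of the graph of $H$, the matrix $A_JA_J^\top$ commutes with $Y$. The projections of the $a_i$, $i\in J$, onto the $\lambda$-eigenspace are positive multiples of one unit eigenvector of $A_JA_J^\top$.*

*Proof.* We have $YA_J=A_JH_J$, where $H_J$ is the corresponding diagonal block. Thus $YA_JA_J^\top$ is symmetric, so $Y$ commutes with each $A_JA_J^\top$ and with $AA^\top$. It follows that $Ye=\lambda e$.

Transposing gives $H_JA_J^\top=A_J^\top Y$. Hence $A_J^\top$ maps the $\lambda'$-eigenspace of $Y$ into that of $H_J$, for every $\lambda'$. Since $A_J^\top e$ is positive, $\lambda$ is the simple top eigenvalue of $H_J$. Therefore $A_J^\top$ vanishes on the eigenspaces above $\lambda$.

It also maps the $\lambda$-eigenspace onto the line through $A_J^\top e$. If $P$ projects onto that eigenspace, then $PA_J=g(A_J^\top e)^\top$ for some $g\ne0$. Finally, $A_JA_J^\top P=PA_JA_J^\top P$ is a multiple of $gg^\top$, so $g$ is an eigenvector of $A_JA_J^\top$. ∎

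We also need a simple contraction. For unit vectors $u_i$ and velocities $\dot u_i\perp u_i$, write

$$\Lambda_{ij}(\dot u)=\langle\dot u_i,u_j\rangle+\langle u_i,\dot u_j\rangle.$$

If the $u_i$ are distinct and $\langle u_i,e\rangle>0$, the velocities $g_i=e-\langle e,u_i\rangle u_i$ satisfy

$$
\Lambda_{ij}(g)=\langle e,u_i+u_j\rangle\big(1-\langle u_i,u_j\rangle\big)>0\qquad(i\ne j).\tag{7}
$$

**Proof of Lemma 2.**

*Step 1: Each category has a positive axis.* Work within category $k$, with uniform averages, and put $G_{ij}=\langle z_i,z_j\rangle$. By (4),

$$c_k\ge\|\mu_k\|^2\ge\tau-\zeta>2\tau/3.$$

For a unit top eigenvector $e$ of $S_k$, put $\varphi_i=\langle z_i,e\rangle$. Then $|\varphi_i|\le1$, $\mathbb E\varphi^2=c_k$ and $\mathbb E_jG_{ij}\varphi_j=c_k\varphi_i$. Moreover, $\varphi$ maximizes the quadratic form of $G$ among vectors of its norm.

Comparison with $|\varphi|$ gives $\mathbb E_{i,j}G_{ij}\varphi_i^+\varphi_j^-\le0$. Since $G_{ij}\ge\tau-(\tau-G_{ij})_+$,

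$$
\tau\,\mathbb E\varphi^+\,\mathbb E\varphi^-\le\mathbb E_{i,j}(\tau-G_{ij})_+\varphi_i^+\varphi_j^-\le\zeta\min\{\mathbb E\varphi^+,\mathbb E\varphi^-\}.
$$

If $\varphi$ took both signs, we would get $c_k\le\mathbb E|\varphi|\le2\zeta/\tau<2\tau/3$, which is false. So we may take $\varphi\ge0$. Then $c_k\varphi_i\ge\tau\mathbb E\varphi-\zeta\ge\tau c_k-\zeta$, which proves (3). Two orthogonal top eigenvectors would give two orthogonal positive vectors $\varphi$, so $c_k$ is simple.

*Step 2: First-order conditions.* In this step, merge coincident representations of category $k$, so that $S_k=\sum_iw_iz_iz_i^\top$ with distinct $z_i$ and $w_i>0$.

Consider tangent velocities with all $\Lambda_{ij}(\dot z)\ge0$. Adding any positive multiple of the contraction (7), with $e=e_k$, makes these inequalities strict. Applying (P) along a curve with the resulting velocities, and letting the multiple tend to zero, gives $\sum_iw_i\langle Sz_i,\dot z_i\rangle\ge0$.

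By Farkas' lemma, this functional equals $\sum_{i<j}h_{ij}\Lambda_{ij}$ for some $h_{ij}=h_{ji}\ge0$. Thus, for suitable real $h_{ii}$,

$$w_iSz_i=\sum_jh_{ij}z_j.$$

Apply Lem. 5 with $Y=S$, $a_i=\sqrt{w_i}z_i$, $H_{ij}=h_{ij}/\sqrt{w_iw_j}$ and $e=e_k$. We obtain $Se_k=\lambda_ke_k$, and category $k$ is orthogonal to all higher eigenspaces of $S$.

Now fix an eigenspace $E$ of $S$ containing some $e_k$, and consider only the categories with $e_k\in E$. Partition each of them into *cells* $B$ according to the direction $u_B$ of the projection onto $E$. For $i\in B$, write

$$
z_i=\psi_iu_B+z_i^-,\qquad\|u_B\|=1,\qquad\psi_i>0,
$$

where $z_i^-$ lies in the lower eigenspaces. Each cell is a union of components from Lem. 5, so $S_B$ commutes with $S$. In particular,

$$
\sum_{i\in B}\psi_iz_i^-=0,\qquad S_B|_E=c_Bu_Bu_B^\top,\qquad c_B=\frac KN\sum_{i\in B}\psi_i^2.\tag{8}
$$

*Step 3: Layers and blocks.* Constraints between different cells may be tight, which prevents us from rotating the cells independently. We therefore determine which of these constraints can be loosened without changing $S$ to first order.

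For velocities $\dot u_B\in E\cap u_B^\perp$, let

$$T(\dot u)=\sum_Bc_B\big(\dot u_Bu_B^\top+u_B\dot u_B^\top\big).$$

Let $V$ consist of the vectors $(\Lambda_{BB'}(\dot u))$ with $T(\dot u)=0$, indexed by unordered pairs of distinct cells in the same category. Tucker's theorem gives $\dot u\in\ker T$ and $h\in V^\perp$ such that, for all these pairs,

$$
\Lambda_{BB'}(\dot u)\ge0,\qquad h_{BB'}\ge0,\qquad\Lambda_{BB'}(\dot u)+h_{BB'}>0.\tag{9}
$$

The functional $\sum h_{BB'}\Lambda_{BB'}$ vanishes on $\ker T$. It therefore equals $\frac12\langle Y,T(\cdot)\rangle$ for a symmetric operator $Y$ on $E$. For suitable real $h_{BB}$, this means

$$c_BYu_B=\sum_{B'}h_{BB'}u_{B'},$$

where $B'$ ranges over the cells in the category of $B$.

Apply Lem. 5 inside $E$ to each category, with this common $Y$, with $a_B=\sqrt{c_B}u_B$ and with $e=e_k$. Its hypotheses hold because $AA^\top=S_k|_E$ and $\langle u_B,e_k\rangle>0$. Define a *block* to be the union of the cells in a connected component of $h$.

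Split $E$ into the eigenspaces of $Y$. Do this for every such $E$, and leave the other eigenspaces of $S$ whole. Order the resulting *layers* first by the eigenvalue of $S$ and then by that of $Y$. Claims (a) and (b) follow from Lem. 5 and (8).

*Step 4: The blocks are free.* Each $S_J$ commutes with $S$, since a block is a union of cells. Fix $E$ and skew-symmetric matrices $\Omega_J$ for its blocks. For a cell $B$ of category $k$, put $g_B=e_k-\langle e_k,u_B\rangle u_B$. For $i\in B\subseteq J$, define

$$
u_B(t)=\frac{u_B+Mt\dot u_B+M't^2g_B}{\|u_B+Mt\dot u_B+M't^2g_B\|},\qquad z_i(t)=e^{t\Omega_J}\big(\psi_iu_B(t)+z_i^-\big).
$$

Keep the other categories fixed. All $z_i(t)$ are unit vectors. Take $i\in B\subseteq J$ and $j\in B'\subseteq J'$ in the same category.

- If $J\ne J'$, then $h_{BB'}=0$, so $\Lambda_{BB'}(\dot u)>0$ by (9). The derivative of $\langle z_i(t),z_j(t)\rangle$ at zero is $M\psi_i\psi_j\Lambda_{BB'}(\dot u)+\langle(\Omega_J-\Omega_{J'})z_i,z_j\rangle$. Fix $M>0$ so large that all these derivatives are positive.
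- If $J=J'$ and $B\ne B'$, the inner product changes by $\psi_i\psi_j$ times the change in $\langle u_B(t),u_{B'}(t)\rangle$. The coefficient of $t$ in the latter is nonnegative by (9). The coefficient of $t^2$ is $M'\Lambda_{BB'}(g)$ plus a term independent of $M'$. By (7), it is positive for large $M'$.
- If $B=B'$, the inner product is constant.

So (P) applies for small $t>0$. By (8), the perturbed matrix is $S(t)$ from Lem. 3, with

$$D_J(t)=\sum_{B\subseteq J}c_B\big(u_B(t)u_B(t)^\top-u_Bu_B^\top\big).$$

These matrices are symmetric, traceless and $O(t)$, with range in $E$. Their sum is $MtT(\dot u)+O(t^2)=O(t^2)$. Lem. 3 now gives (2), and passing to a subfamily proves (c). ∎

### A.5 Proof of Theorem 1

Use the notation of Lem. 2, and let $\lambda_k\ge c_k$ be the eigenvalue of $S$ at $e_k$. Put $\tau'=\tau-\zeta$. In case (b), define $\theta=\max\{\tau',2\tau'^2\}$.

*Lower bounds on $\lambda_k$.* We always have $\lambda_k\ge\tau'$. In case (a), all within-category inner products $G_{ij}$ lie in $[\tau,1]$. As in the Bhatia–Davis inequality [16],

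$$
0\le\mathbb E(G_{ij}-\tau)(1-G_{ij})=(1+\tau)\|\mu_k\|^2-\tau-\operatorname{tr}S_k^2\le(1-c_k)\Big(c_k-\tau-\frac{1-c_k}{d-1}\Big).
$$

Here we used $\|\mu_k\|^2\le c_k$ and $\operatorname{tr}S_k^2\ge c_k^2+(1-c_k)^2/(d-1)$. Hence $\lambda_k\ge c_k\ge\tau+(1-\tau)/d$. This last quantity exceeds $\kappa$ exactly when $d>(K-1)/\tau+1$, so $d>d^*+1$ indeed implies $\kappa<\theta$.

Call $k$ *high* if $\lambda_k\ge\theta$, and *low* otherwise. By these lower bounds, a low category has $\lambda_k<2\tau'^2$ in both cases.

*Low categories.* Let $z$ belong to category $k$, and let $k'\ne k$. By (4) and Lem. 2(a),

$$
\langle z,\mu_k\rangle\ge\tau',\qquad\langle z,\mu_k\rangle^2+\langle z,\mu_{k'}\rangle^2\le z^\top Sz\le\lambda_k.\tag{10}
$$

If $k$ is low, it follows that $|\langle z,\mu_{k'}\rangle|<\tau'\le\langle z,\mu_k\rangle$.

*High categories.* We claim that the vectors $e_J$ in the layer of a high category are linearly independent. Let $\lambda\ge\theta$ be the eigenvalue of this layer, and let $S_Je_J=c_Je_J$.

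In case (a), the Gram matrix of a block has positive entries, and $(\langle z_i,e_J\rangle)_{i\in J}$ is a positive eigenvector of it. So $c_J$ is the simple top eigenvalue of $S_J$. Since $\lambda>\kappa\ge\lambda_0$, Lem. 4(a) gives the claim.

In case (b), $\langle z_i,e_J\rangle$ is the length of the projection of $z_i$ onto the layer, for $i\in J$. By (3), this length exceeds $\tau/2$. Lem. 4(b) with $\sigma=\tau/2$ gives the claim.

For each high $k$, we can therefore choose $v_k\in F_{\ell(k)}$ with $\langle v_k,e_J\rangle=1$ for the blocks of $k$, and $\langle v_k,e_J\rangle=0$ for the other blocks of that layer. By Lem. 2, $\langle v_k,\cdot\rangle$ is positive on category $k$ and vanishes on every other category $k'$ with $\ell(k')\le\ell(k)$.

*The classifier.* Put $w_k=M^{\ell(k)}v_k$ for high $k$, and $w_k=\mu_k$ for low $k$. Every low category has a lower layer than every high category.

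On a sample of a low category, all high scores are zero, so (10) shows that it is classified correctly. On a sample of a high category $k$, its own score is a positive multiple of $M^{\ell(k)}$, and every other score is zero or $O(M^{\ell(k)-1})$. For large $M$, all samples are classified correctly.

*The margin in (a).* Put $\epsilon=1-\kappa/\theta$, and take $k\ne k'$ with $\ell(k)\ge\ell(k')$. There are three cases.

- Suppose $\ell(k)>\ell(k')$. Then $\langle e_k,\cdot\rangle$ is at least $\tau$ on category $k$ and zero on category $k'$. The distance between the hulls is at least $\tau$.
- Suppose the layers agree and $\lambda_k<(1-\epsilon/2)\theta$. Then $\theta=2\tau^2$. By (10), $\langle\mu_{k'},\cdot\rangle$ is at most $\tau\sqrt{1-\epsilon}$ on category $k$, and it is at least $\tau$ on category $k'$. The distance is at least $\tau\epsilon/2$.
- Suppose the layers agree and $\lambda_k\ge(1-\epsilon/2)\theta$, so that $1-\kappa/\lambda_k\ge\epsilon/2$. Let $u,u'$ be the projections onto this layer of points in the two hulls. Both have norm at least $\tau$ by (3), and they are combinations of disjoint sets of the $e_J$. The two bounds on $\Gamma$ in Lem. 4 give
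$$\|u-u'\|^2\ge(1-\kappa/\lambda_k)\big(\|u\|^2+\|u'\|^2\big)\ge\epsilon\tau^2.$$

In each case, the distance is at least $\tau\epsilon/2$. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** (a) We first show that each choice of $\beta$ satisfies

$$
\mu_k\mu_k^\top+\mu_{k'}\mu_{k'}^\top\preceq\beta I\qquad(k\ne k').\tag{11}
$$

This is immediate for $\beta=\|S\|_{op}$.

For the second choice, $\gamma>0$ forces $\rho>11/13$. The top eigenvalue $c_k\ge\rho>1/2$ of $S_k$ is then simple. By Lem. 1, its unit eigenvector $e_k$ is an eigenvector of $S$. If $e_k$ and $e_{k'}$ have different eigenvalues under $S$, they are orthogonal. Otherwise, Lem. 4 places the spectrum of their $2\times2$ matrix $\Gamma$ in an interval of length $\lambda_0\le\kappa$. In either case,

$$\sqrt{c_kc_{k'}}\,|\langle e_k,e_{k'}\rangle|\le\kappa/2.$$

Write $\mu_k=ae_k+\mu_k^\perp$, with $0\le a\le\sqrt{c_k}$ and $b=\|\mu_k^\perp\|$. We claim that $b\le1-\rho$. If $c_k=1$, then $b=0$. Otherwise, $\mu_k\mu_k^\top\preceq c_ke_ke_k^\top+(1-c_k)(I-e_ke_k^\top)$ gives

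$$\frac{a^2}{c_k}+\frac{b^2}{1-c_k}\le1.$$

By Cauchy–Schwarz, $a+b\le1$. If $b\ge a$, the left side would be at least $2(a^2+b^2)\ge2\rho>1$. Hence $b<1/2$, and $\rho\le(1-b)^2+b^2\le1-b$, as claimed. It follows that $|\langle\mu_k,\mu_{k'}\rangle|\le\kappa/2+2(1-\rho)$, which implies (11).

For the third choice, we show that $\lambda:=\|S\|_{op}\le\max\{1,\kappa\}$. If $\lambda=\lambda_0$, then $\lambda=\kappa$. Otherwise, let $E$ be the top eigenspace. By Lem. 2(a), categories with $e_k\notin E$ are orthogonal to $E$. By Lem. 1 and Lem. 4(a), at most $\dim E$ categories have $e_k\in E$. Taking the trace of $S$ on $E$ gives $\lambda\dim E\le\dim E$.

Now suppose that $z_i$, with label $k$, is at least as close to $\mu_{k'}$ as to $\mu_k$. Put $s=\langle z_i,\mu_k\rangle$, $t=\langle z_i,\mu_{k'}\rangle$ and $g=(1-\rho)/2$. Then

$$
s-t\le\tfrac12\big(\|\mu_k\|^2-\|\mu_{k'}\|^2\big)\le g.\tag{12}
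$$

By (11), $s^2+t^2\le\beta$, so $2s\le(s-t)+\sqrt{2\beta-(s-t)^2}$. The right side increases in $s-t$ up to $\sqrt\beta$, and $g<\sqrt\rho\le\sqrt\beta$. Therefore

$$s\le\tfrac12\big(g+\sqrt{2\beta-g^2}\big)=\rho-\gamma.$$

Thus $\Delta_i\ge\gamma$, and (5) with Markov's inequality gives $\mathcal E\le\nu/\gamma^2$.

(b) Let $T_i=\max_{k\ne y_i}|\langle z_i,\mu_k\rangle|$. Since $T_i^2\le z_i^\top(S-S_{y_i})z_i$, Lem. 1 gives $\mathbb ET_i^2\le\kappa$. Hence

$$\mathbb E(\Delta_i+T_i)^2\le(\sqrt\nu+\sqrt\kappa)^2.$$

By (12), an error of the nearest-mean rule requires $\Delta_i+T_i\ge(3\rho-1)/2$. An error of the linear rule $w_k=\mu_k$, the mean classifier of [17], requires $\Delta_i+T_i\ge\rho$. Markov's inequality gives both bounds. ∎

**Proof of Corollary 1.** Zero loss gives $\nu=0$ and $S=\kappa I$. By Thm. 2(a) with $\beta=\kappa$, it suffices to prove $(3\rho-1)/2>\sqrt{\kappa-\rho^2}$, which implies both $\rho>1/3$ and $\gamma>0$.

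Put $X=\kappa-\tau^2\ge0$. From $0<C_1\le1-\sqrt{X+30/n}$, we obtain $n>30$ and

$$\sqrt{X+30/n}-\sqrt{X+4/n}\ge13/n.$$

Since $n>30$, we have $C_3\ge2.33+\tau$, and so $\sqrt{q_T}<1/2.33$. Consequently, $3q_T+2\sqrt{\tau q_T}\le C_3\sqrt{q_T}$. We also have

$$\rho^2\ge\tau^2-4\tau q_T-\frac4n,\qquad C_1\le\frac{3\tau-1}2+\frac3{2n}-\sqrt{X+\frac{30}n}.$$

Combining these estimates,

$$
\frac{3\rho-1}2-\sqrt{\kappa-\rho^2}\ge\frac{3\tau-1}2-\frac3n-\sqrt{X+\frac4n}-3q_T-2\sqrt{\tau q_T}\ge C_1-C_3\sqrt{q_T}>0.
$$

Finally, for separated data with $d\le K$, mapping each category to one vector of a tight frame is feasible and has zero loss. So every global minimizer has zero loss. ∎

### A.7 Proof of Theorem 3

Let $\mathbf e_j$ denote standard basis vectors. In each part, we construct $Z$ and define the inputs by

$$x_i=\big(z_i,\ \sqrt2\,\mathbf e_{y_i}\big)/\phi_f\in\mathbb R^{d+K}.$$

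These data are separated. A configuration of unit vectors is feasible exactly when it decreases no within-category inner product of $Z$. The pairs counted in Assumption 1 are those with $\langle z_j,z_l\rangle\le\tau$. In parts (a) and (b), all views of an image are identical.

**(a)** Group the categories into $K/2$ pairs. If $d\le K/2$, send both categories of pair $j$ to the $j$-th vector of a tight frame. The loss is zero and every classifier has error at least $1/2$.

Otherwise, choose a rational $\epsilon$ with

$$\tau^2(1-d/d^*)\le\epsilon\le\tau^2(d^*/d-1).$$

Then $0<\epsilon\le\kappa/2-\tau^2<1$ and $\epsilon\le(K-1)/d-\tau$. Take orthonormal vectors $g_1,\dots,g_{K/2}$. In both categories of pair $j$, place a fraction $\epsilon$ of the images at $g_j$. Place the others at

$$ag_j\pm bh_j+cv,\qquad a=\sqrt{\frac{\kappa/2-\epsilon}{1-\epsilon}}>\tau,$$

where the sign distinguishes the two categories. The remaining parameters depend on $d$.

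- If $K/2<d\le K$, let the $h_j$ be a tight frame of the orthogonal complement of the $g_j$. Put $b^2=(1-\kappa/2)/(1-\epsilon)$ and $c=0$. On this complement, $S$ has eigenvalue $(2-\kappa)\frac{K/2}{d-K/2}=\kappa$.
- If $d>K$, let all the $g_j,h_j$ be orthonormal. Let $v$ range uniformly over the unit vertices of a centered regular simplex in the remaining $d-K$ dimensions. Put $b^2=\frac{\kappa}{2(1-\epsilon)}$ and $c^2=\frac{1-\kappa}{1-\epsilon}$. Then $S$ has eigenvalue $\kappa$ on each $h_j$, and $K(1-\kappa)/(d-K)=\kappa$ on the remaining dimensions. Two such points of one category with different $v$ have inner product
$$1-c^2\Big(1+\frac1{d-K}\Big)=\frac{(K-1)/d-\epsilon}{1-\epsilon}>\tau.$$

Choose $n$ so that all these fractions are realizable. In both cases, the points are unit vectors, the cross terms in $S$ cancel, and the eigenvalue on $g_j$ is $2(\epsilon+(1-\epsilon)a^2)=\kappa$. Thus $S=\kappa I$, the loss is zero, and $q_T=\zeta=0$. Every classifier errs on at least half of the samples placed at the $g_j$, so its error is at least $\epsilon/2$.

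**(b)** Fix $s\in(\tau,1/3)$, and place the categories in mutually orthogonal subspaces of dimension $n$. Category 1 consists of $n$ unit vectors with pairwise inner product $s$. Every other category $k$ consists of $n-1$ copies of a unit vector $u_k$ and one unit vector $u_k'$, with $\langle u_k,u_k'\rangle=s$.

Each squared inner product takes its smallest feasible value and $\mathcal L_{align}=0$, so $Z$ is a global minimizer. For $k\ne1$,

$$
\|u_k'-\mu_k\|^2=2\Big(1-\frac1n\Big)^2(1-s),\qquad\|u_k'-\mu_1\|^2=1+s+\frac{1-s}n.
$$

Since $s<1/3$, the first quantity is larger once $n$ is large enough in terms of $s$. Then $\mathcal E\ge(K-1)/(Kn)\ge1/(2n)$.

**(c)** For category $k$ and each $j\in[d]\setminus\{k\}$, take one image with center $(\mathbf e_k+\mathbf e_j)/\sqrt2$ and two images with center $\cos\frac\pi{12}\,\mathbf e_k-\sin\frac\pi{12}\,\mathbf e_j$. Repeat this list to make $n$ as large as desired. Give each image $m-2d$ views at its center and one view at each of $\pm\mathbf e_1,\dots,\pm\mathbf e_d$, where $m\ge4d$.

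Centers in a category have inner products at least $1/2$, so $q_T,p_T\le4d/m$. The off-diagonal second moments cancel because $2\cos\frac\pi{12}\sin\frac\pi{12}=\frac12$. Hence $S_k=a\,\mathbf e_k\mathbf e_k^\top+bI$, with $a,b$ independent of $k$.

We claim that every nearby feasible configuration moves each category by an orthogonal map. Fix a category. Samples with equal inputs stay together, so we can write the new positions of $\pm\mathbf e_j$ as $s_j\pm t_j$, with $s_j\perp t_j$. For $i\ne j$, feasibility gives $\langle s_i\pm t_i,s_j\pm t_j\rangle\ge0$ for all four choices of signs. Averaging pairs of these inequalities yields

$$|\langle s_i,t_j\rangle|\le\langle s_i,s_j\rangle,\qquad|\langle t_i,t_j\rangle|\le\langle s_i,s_j\rangle.$$

The $t_j$ are close to an orthonormal basis. The first inequality and $s_i\perp t_i$ therefore give $\max_i\|s_i\|=O(\max_i\|s_i\|^2)$. Near $Z$, all $s_i$ thus vanish, and the second inequality makes the $t_j$ orthonormal. If another sample $z$ moves to $z'$, then $\langle z',\pm t_j\rangle\ge\langle z,\pm\mathbf e_j\rangle$ for both signs. So $z'$ is the image of $z$ under $\mathbf e_j\mapsto t_j$, which proves the claim.

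Under such maps, $\mathcal L_{align}$ is constant. If $u_k$ is the image of $\mathbf e_k$ in category $k$, then $\|S\|_F^2$ is a constant plus $a^2\sum_{k\ne k'}\langle u_k,u_{k'}\rangle^2$. This is minimal at $Z$, so $Z$ is stable.

Finally, categories $k$ and $k'$ put equal mass at $(\mathbf e_k+\mathbf e_{k'})/\sqrt2$. Every classifier therefore has error at least

$$
\frac12\Big(1-\frac{2d}m\Big)\frac{K-1}{3(d-1)}\ge\frac K{24d}.\qquad∎
$$
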